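\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\chr}{\mathcal{H}_{\Box}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\emin}{\eta_{\min}}
\newcommand{\emax}{\eta_{\max}}
\newcommand{\Peel}{\mathsf{Peel}}
\newcommand{\Filter}{\mathsf{Filter}}
\newcommand{\Shrink}{\mathsf{Shrink}}
\newcommand{\Refine}{\mathsf{Refine}}

\title{The Auditing Complexity of Axis-Aligned Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

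\begin{document}
\maketitle

\begin{abstract}
In auditing, a learner is charged only for label queries whose answer is negative.
Sabato, Sarwate and Srebro (2013) showed that $d$-dimensional axis-aligned rectangles can be
learned to within a factor $1+\alpha$ of the best error using
$O(d^2\alpha^{-2}\ln(2/\alpha)\ln^2(1/\eta))$ negative labels, given a lower bound $\eta$ on that
error. They asked whether the dependence on $d$ can be made linear. We show that it can, and
determine the complexity up to a constant factor: at fixed confidence it is
$\Theta(d/\alpha^2+d\ln(1/\eta))$. If the best error is known to within a factor of two, it is
$\Theta(d/\alpha^2+d\ln\min\{d,1/\eta\})$. The optimal algorithm is improper. We also give a proper
algorithm that is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

The cost of a label sometimes depends on what the label turns out to be. An investigation that
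uncovers a fraud pays for itself, while an investigation of an honest customer is a loss.
\citet{SSS13} modeled this as \emph{auditing}: active learning in which only the negative answers
are counted. Their main example is the class of axis-aligned rectangles with negative labels
inside. When the best rectangle has error $\eta$, an active learner may need $\Omega(d/\eta)$ labels to
come within a constant factor of this error, whereas their algorithm sees only $O(d^2\ln^2(1/\eta))$
negative ones. The exponential gain in $\eta$ thus came with an extra factor of $d$, and they left open
whether this factor is necessary.

We remove the extra factor of $d$ and one of the two logarithms, and we show that the costs of
high accuracy and of small $\eta$ add rather than multiply. Lower bounds show that the result is
optimal in the dimension, the accuracy and the error level simultaneously.

We know of no earlier improvement to the bound of \citet{SSS13}. Later work on outcome-dependent
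costs concerns greedy approximation guarantees \citep{Sabato18}. In agnostic active learning,
\citet{Hanneke25} obtained the optimal leading term for every VC class, and \citet{Moakhar26} gave
multiplicative error guarantees in terms of the disagreement coefficient. These results count all
labels, so for rectangles they are subject to the $\Omega(d/\eta)$ bound. \citet{Black26} study
noiseless labelings in which every class is a box. \citet{Devale26} study a different one-sided
model, in which mistakes are counted under partial feedback.

\subsubsection*{Notation and Setup}

We use the model of \citet{SSS13}. Let $D$ be a distribution over $\cX\times\{-1,+1\}$, where
$\cX=\reals_+^d$. The learner draws independent examples from $D$ at no cost, and sees the label of an
example only by querying it. It may return any classifier. Its \emph{auditing complexity} is the
worst-case number of queries answered by $-1$. We also call this number, in a given run, the
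\emph{cost} of the run.

We identify a classifier with the set that it labels positive, and write
\[
\mu(G)=\P[X\in G,\,Y=-1],\qquad \pi(G)=\P[X\in G,\,Y=+1],\qquad P=\mu+\pi,\qquad \nu=\mu-\pi .
\]
Then $\err(G)=\mu(G)+\pi(G^c)=\pi(\cX)+\nu(G)$, and $\nu=2\mu-P$. For a function $f$ we write
$\mu(f)=\int f\,d\mu$, and similarly for $\pi$.

A \emph{slab} in direction $i\in[d]$ is a set $\{x: x[i]\ge a\}$, a set $\{x:x[i]>a\}$, or the empty
set. The class $\chr$ consists of the unions $H=H_1\cup\dots\cup H_d$, where $H_i$ is a slab in
direction $i$. Including open and empty slabs does not change the infimum of the error, and ensures
that it is attained. We fix a minimizer $H^*$ and let $\eta=\err(H^*)$. Our upper bounds apply to
arbitrary rectangles in $\reals^d$ through the map $x\mapsto(e^{x[i]},e^{-x[i]})_{i\in[d]}$.

The learner is given $\emin$ and $\emax$ with $0<2\emin\le\emax\le1$. It
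\emph{$(\alpha,\delta)$-learns} if, for every $D$ with $\eta\in[\emin,\emax]$, its output has error at
most $(1+\alpha)\eta$ with probability at least $1-\delta$. The choice $\emax=1$ means that no upper
bound is known. Throughout, $\alpha\in(0,1]$, $\delta\in(0,1/2]$, and
\[
K=\frac{\min\{d\,\emax,\,1\}}{\emin}\ \ge 2,\qquad\qquad Q=\frac{d}{\alpha^2}+d\ln K .
\]
The letters $C$ and $c$ stand for positive universal constants, not always the same ones.

\section{Quadratic vs.\ Linear Dependence: Summary of Results}

For fixed $\delta$, the optimal auditing complexity is $\Theta(Q)$. Table~\ref{tab:main} compares this
with Theorem~4.5 of \citet{SSS13}.\footnote{Theorem numbers refer to the arXiv version of that paper.}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & \textbf{Only $\eta\ge\emin$ known} & \textbf{$\eta\in[\emin,2\emin]$ known}\\
\hline
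\citet{SSS13} &
\multicolumn{2}{c}{$O\big(\frac{d^2}{\alpha^2}\ln\frac2\alpha\,\ln^2\frac1{\emin}\big)$
 \ and \ $\Omega\big(\frac d{\alpha^2}\big)$}\\
\hline
This work & $\Theta\big(\frac d{\alpha^2}+d\ln\frac1{\emin}\big)$ &
$\Theta\big(\frac d{\alpha^2}+d\ln\min\{d,\frac1{\emin}\}\big)$\\
This work, proper & $O\big(\frac d{\alpha^2}\ln\frac1{\emin}\ln\frac1{\alpha\emin}\big)$ &
$O\big(\frac d{\alpha^2}\ln(2d)\ln\frac{2d}\alpha\big)$
\end{tabular}
\caption{Auditing complexity of $\chr$ at a fixed $\delta\le1/8$. Our lower bounds assume
$\emin\le1/72$.\label{tab:main}}
\end{table}

For thresholds ($d=1$), \citet{SSS13} showed that the dependence on $\eta$ disappears when $\eta$ is
known, and that a factor $\ln(1/\emin)$ is unavoidable otherwise. Both statements extend to
rectangles. There is also a new effect: when $\eta\le 1/d$, a constant-factor approximation costs
$\Theta(d\ln 2d)$ even if $\eta$ is known up to a factor of two.

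For general $\delta$ our upper bounds are multiplied by $\ln(1/\delta)$. This factor is necessary on the
term $d\ln K$ whenever $K\ge Cd^2$. We do not claim that it is necessary on the term $d/\alpha^2$.
All our bounds concern labels, and the algorithms are not computationally efficient.

Section~\ref{sec:tools} presents three subroutines, Section~\ref{sec:upper} the algorithms, and
Section~\ref{sec:lower} the lower bounds. The longer proofs are in Appendix~\ref{app}.

\section{Scanning, Peeling and Filtering}\label{sec:tools}

To break ties, we attach to each example an independent uniform \emph{tag} $u\in[0,1]$. For tagged
points $z=(x,u)$, let $\succ_i$ be the lexicographic order of $(x[i],u)$. A \emph{region} is a subset of
$\cX\times[0,1]$, and a subset of $\cX$ is viewed as a region that ignores the tag. The \emph{slice} of a
region $A$ at $u$ is $A^u=\{x:(x,u)\in A\}$.

A \emph{scan} of a region $R$ in direction $i$ at rate $\lambda$ draws a Poisson$(\lambda)$ number of
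examples. It queries those in $R$ in decreasing $\succ_i$ order until a stopping rule fires. If the
rule fires at $z$, the scan \emph{sweeps} $\{z'\in R:z'\succeq_i z\}$. If the rule never fires, it
sweeps all of $R$. We write $N^-$ and $N^+$ for the numbers of negative and positive answers so far.

The first subroutine is a variant of the coordinate scans of \citet{SSS13}.

\begin{lemma}[Window]\label{lem:window}
Given $\gamma>0$, one can find $W\subseteq\cX$ at cost $O(d\ln(1/\delta))$ such that the following holds
with probability at least $1-\delta$: $\mu(W)\le32d\gamma$, and if $\mu(H^*)\le\gamma$ then
$H^*\subseteq W$.
\end{lemma}

A window for $\gamma\approx\eta$ has negative mass about $d\eta$. Querying it at the passive rate
$d/\eta$ costs $d^2$. To do better, Alg.~\ref{alg:peel} cuts it into levels, which will be sampled at
geometrically decreasing rates. Layered sampling of this kind is familiar from graph sparsification
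\citep{BK96}.

\begin{algorithm}[ht]
\caption{$\Peel$}\label{alg:peel}
\begin{algorithmic}[1]
\STATE {\bf Input:} region $R$, integer $J\ge1$, widths $w_j=2^jw_0$, integers $\kappa_j\ge1$,
$\beta\in\{0,2\}$.
\FOR{$j=0$ to $J-1$}
\FOR{$i=1$ to $d$}
\STATE Scan what remains of $R$ in direction $i$ at rate $\kappa_j/w_j$, until $N^--\beta N^+=\kappa_j$.
\STATE Remove the swept region, and call it the \emph{cell} $\Gamma_{j,i}$.
\STATE If the rule fired, call the cell \emph{closed}, and let $z_{j,i}$ be the last point queried.
\ENDFOR
\ENDFOR
\STATE Return the \emph{levels} $R_j=\bigcup_i\Gamma_{j,i}$ for $j<J$, and the remainder $R_J$.
\end{algorithmic}
\end{algorithm}

Fix $H=\bigcup_iH_i\in\chr$. Direction $i$ is \emph{active} at level $j\in[J]$ if $\Gamma_{j-1,i}$ is
closed and $z_{j-1,i}\in H_i$. In that case $\Gamma_{j-1,i}\subseteq H$. Let $s_j(H)$ be the number of
active directions at level $j$, and let
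\[
S(H)=\sum_{j=1}^J s_j(H)\,w_j .
\]
A peeling is \emph{plain} if $\beta=0$ and all $\kappa_j=1$. The next lemma shows that a hypothesis with
little negative mass has few relevant directions on the deep levels.

\begin{lemma}\label{lem:peel}
On $R_j$, for $j\in[J]$, the set $H$ agrees with the union of its $s_j(H)$ active slabs. A plain peeling
costs at most $dJ$, and satisfies $\E\,S(H)\le2\mu(H)$ and $\E\,\mu(R_j)\le dw_j$ for $j<J$.
\end{lemma}

\begin{proof}
Suppose $i$ is not active at level $j$. Then either $R_j$ is empty, or all its points are
$\prec_i z_{j-1,i}$, where $z_{j-1,i}\notin H_i$. In both cases $H_i\cap R_j=\emptyset$.
In a plain peeling, the expected number of negative answers from a set $B$ at level $j<J$ is
$\E\mu(B\cap R_j)/w_j$ (Fact~\ref{fact:scan}). Each level has at most $d$ negative answers, so
$\E\mu(R_j)\le dw_j$. At least $s_{j+1}(H)$ of them lie in $H$, so
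$\E s_{j+1}(H)w_{j+1}\le2\E\mu(H\cap R_j)$. Now sum over $j$.
\end{proof}

The third subroutine, Alg.~\ref{alg:filter}, discards much of the negative mass of a level while
keeping the useful part of $H$. It acts on fractional regions $f:\cX\times[0,1]\to[0,1]$. An
\emph{$f$-draw} draws an example $z$ and queries it with probability $f(z)$. The subroutine is a
specialists algorithm \citep{FSSW97} with weight-preserving updates, as in \citet{BM07}. The two
labels get different learning rates, which trades one kind of mistake for the other, as in
\citet{HLL00}.

\begin{algorithm}[ht]
\caption{$\Filter(f,w,\Lambda,\xi)$, for $w>0$ and $2\le\Lambda\le1/\xi$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE $n\leftarrow\lceil\ln(1/\xi)/(w\ln\Lambda)\rceil$, \ $\theta\leftarrow1/4000$.
\STATE Make $n$ $f$-draws. Let $Z$ be the set of points found to be negative.
\STATE For each $I\subseteq[d]$, and each $Z'\subseteq Z$ cut out by a union of slabs with directions in
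$I$, create an \emph{expert}
$G=\bigcup_{i\in I}\{z: z\succ_i z'\text{ for all }z'\in Z\setminus Z'\}$
with two weights $a_G=b_G=\xi^{2|I|}$.
\FOR{$t=1$ to $n$}
\STATE Let $a(z)=\sum_{G\ni z}a_G$, \ $b(z)=\sum_{G\not\ni z}b_G$, \ and
$r_t(z)=2\Lambda a(z)/(2\Lambda a(z)+b(z))$.
\STATE Make an $f$-draw $z_t$, and let $r=r_t(z_t)$. If it is not queried, change no weight.
\STATE On $+1$: multiply $a_G$ by $1+\Lambda(1-r)$ for $G\ni z_t$, and $b_G$ by $1-r/2$ for $G\not\ni z_t$.
\STATE On $-1$: multiply $a_G$ by $1-\theta(1-r)$ for $G\ni z_t$, and $b_G$ by $1+\theta r/(2\Lambda)$ for
$G\not\ni z_t$.
\ENDFOR
\STATE Return $v=f\cdot\frac1n\sum_{t=1}^nr_t$.
\end{algorithmic}
\end{algorithm}

We measure the harm of discarding a fractional region $g$ by the linear functional
\[
\ell_H(g)=\pi(g\one_H)-\tfrac1{500}\,\mu(g\one_H),
\]
and write $y_+=\max\{y,0\}$.

\begin{lemma}\label{lem:filter}
Let $H$ be fixed before the call, and suppose that it agrees on $\{f>0\}$ with a union of $s\ge0$ slabs in
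distinct directions. Let $\Delta=sw+\xi(dw+\mu(f))$. Then Alg.~\ref{alg:filter} has expected cost
$2n\mu(f)$, and
\[
\E\,\ell_H(f-v)_+\le9\Delta,\qquad\qquad
\E\,\mu(v)\le\mu(f\one_H)+C\Lambda^2\big(\pi(f\one_{H^c})+\Delta\big).
\]
\end{lemma}

If $\Lambda$ is a fixed power of $1/\xi$, then $n$ is of order $\lceil 1/w\rceil$. The usual logarithmic
price for describing $s$ slabs is then absent from both the cost and the first inequality. It is
paid for by the factor $\Lambda^2$ in the second.

\section{Auditing for Rectangles}\label{sec:upper}

\begin{theorem}[Auditing complexity of $\chr$]\label{thm:main}
There is an algorithm that $(\alpha,\delta)$-learns with respect to $\chr$ with an auditing complexity of
\[
O\Big(\Big(\frac d{\alpha^2}+d\ln K\Big)\ln\frac1\delta\Big).
\]
\end{theorem}

The algorithm first finds a constant-factor approximation, and then corrects it.

\subsection{A Constant Factor}

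A window for $\emax$ has negative mass $O(K\eta)$. Peeling it into $O(\ln K)$ levels and filtering each
level reduces this to about $\sqrt K\eta$. The next round needs only half as many levels, so the
costs of successive rounds decrease geometrically. Alg.~\ref{alg:shrink} lists one round. It does not
need to know $\eta$.

\begin{algorithm}[ht]
\caption{$\Shrink(R,\Lambda,k)$, for $\Lambda\ge2$ and $k\ge1$}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE Draw examples, querying those in $R$, until two are found negative or $\lceil1/\emin\rceil$ have
been drawn. Let $N$ be the number drawn.
\STATE $\xi\leftarrow\alpha\Lambda^{-7}$, \ $J\leftarrow\lceil\log_2(1/\xi)\rceil$, \
$w_j\leftarrow2^{j-J}/(dN)$.
\STATE Run a plain peeling of $R$.
\STATE $v\leftarrow\one_{R_0}+\sum_{j=1}^J\Filter(\one_{R_j},w_j/k,\Lambda,\xi)$.
\STATE Return $\{z:v(z)>\tau\}$, where $\tau$ is uniform on $[0,1]$.
\end{algorithmic}
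\end{algorithm}

\begin{lemma}\label{lem:coarse}
If $\eta\in[\emin,\emax]$, then at cost $O(Q\ln(1/\delta))$ one can find $U\subseteq\cX$ such that, with
probability at least $1-2\delta$,
\[
\mu(U)\le C\eta\qquad\text{and}\qquad\pi(H^*\setminus U)\le\tfrac12\mu(H^*)+C\alpha\eta .
\]
\end{lemma}

\subsection{A Factor of $1+\alpha$}

Lemma~\ref{lem:coarse} implies that either $U$ is already accurate enough, or $\mu(H^*)\le2\mu(U)$. In the
second case we can estimate a scale $\gamma=O(\eta)$ whose window contains $H^*$. We then isolate a set
of negative mass $O(\gamma)$, and spend $O(d/\alpha^2)$ negative labels on it. Isolating a small region for
intensive sampling, and returning an improper classifier, is the strategy of \citet{Hanneke25}. The
difficulty here is to find the region at cost $O(Q)$.

Filtering within this budget loses a small constant multiple of $S(H^*)$, which can be much larger
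than $\alpha\eta$. We compensate for this loss by doing better than $H^*$ elsewhere. With $\beta=2$, a cell
closes only after its scan has seen a clear excess of negative labels. Each active direction then
yields a cell that $H^*$ labels positive, and that is likely to be mostly negative. Relabeling one such
cell per direction gains a larger multiple of $S(H^*)$, while the VC dimension remains $O(d)$.
Alg.~\ref{alg:refine} implements this.

\begin{algorithm}[ht]
\caption{$\Refine(U,R,\gamma)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE $J\leftarrow\lceil\log_2(2\min\{d,1/\gamma\})\rceil$, \ $w_j\leftarrow2^j\gamma/d$, \
$k\leftarrow25000$.
\STATE Peel $R$ with $\beta=2$, \ $\kappa_0=\lceil7/\alpha\rceil$, and
$\kappa_j=\lceil21+7w_j/(\alpha\gamma)\rceil$ for $j\ge1$.
\FOR{$j=1$ to $J$}
\STATE $\xi_j\leftarrow\alpha4^{-j}$, \quad
$f_j\leftarrow\Filter(\one_{R_j},w_j/k,2^{1+j/4},\xi_j)$, \quad
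$v_j\leftarrow\Filter(f_j,w_j/k,2,\xi_j)$.
\ENDFOR
\STATE $v\leftarrow\one_U+\one_{R_0}+\sum_{j=1}^Jv_j$, \ and \
$V_\tau\leftarrow\{x:\int_0^1v(x,u)\,du\ge\tau\}$.
\STATE Let $\cG$ consist of the sets $(H\cap V_\tau)\setminus A^u$, where $H\in\chr$, $\tau\in[1/2,1]$,
$u\in[0,1]$, and $A$ is a union of at most $d$ cells.
\STATE Draw $\lceil d/(\alpha^2\gamma)\rceil$ examples and query those in $V_{1/2}$. For $G\in\cG$, let
$\hat\mu(G)$ be the fraction of all these examples that are negative and lie in $G$.
\STATE Let $\hat P$ be the empirical distribution of $\lceil d/(\alpha\gamma)^2\rceil$ unlabeled examples.
\STATE Return a minimizer of $2\hat\mu(G)-\hat P(G)$ over $G\in\cG$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
Let $U,R\subseteq\cX$ be disjoint and let $\gamma\in[\emin,1]$. The output of Alg.~\ref{alg:refine} is
contained in $U\cup R$. Suppose that
\[
H^*\subseteq U\cup R,\qquad\mu(U)\le\gamma,\qquad\pi(R)\le\gamma,\qquad\mu(R)\le32d\gamma .
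\]
Then with probability at least $1/2$, the cost is at most $CQ$ and the output has error at most
$\eta+C\alpha\gamma$.
\end{lemma}

Theorem~\ref{thm:main} follows by repeating Alg.~\ref{alg:refine} and validating the results; see
Appendix~\ref{app:main}.

\subsection{Proper Learning}

If the output must itself be a rectangle, cells cannot be relabeled. A plain peeling still removes the
extra factor of $d$. We estimate $\mu(H)$ level by level, and use $\alpha S(H)$ as a complexity penalty.

\begin{theorem}[Proper auditing of $\chr$]\label{thm:proper}
There is an algorithm that $(\alpha,\delta)$-learns, always returns a member of $\chr$, and has an auditing
complexity of $O\big(\frac d{\alpha^2}\ln K\,\ln\frac K\alpha\,\ln\frac1\delta\big)$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The following bounds hold for all algorithms, including randomized and improper ones.

\begin{theorem}[Lower bound on auditing $\chr$]\label{thm:lower}
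Let $\emin\le1/72$ and $\delta\le1/8$. Every algorithm that $(\alpha,\delta)$-learns with respect to $\chr$
has an auditing complexity of at least $c(d/\alpha^2+d\ln K)$. If $K\ge Cd$, its auditing complexity is
also at least $c\,d\ln(K/d)\ln(1/\delta)$.
\end{theorem}

The proof uses three families of distributions. The first gives $d/\alpha^2$. It is the standard
construction of \citet{Kaariainen06} and \citet{BDL09}, whose use for auditing was noted by
\citet[Lemma~2.1]{SSS13}. The second gives $d\ln\min\{d,1/\emin\}$, by dividing the positive mass evenly
among many scales, so that the learner must search most pairs of a direction and a scale. The third
gives $d\ln(K/d)\ln(1/\delta)$, by hiding a single heavy point. It is a $d$-directional version of the
construction for thresholds in \citet[Theorem~3.5]{SSS13}.

\begin{cor}
For fixed $\delta\le1/8$, and all $d\ge1$, $\alpha\in(0,1]$, $\emin\le1/72$ and $\emax\in[2\emin,1]$, the
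optimal auditing complexity of $\chr$ is $\Theta(d/\alpha^2+d\ln K)$.
\end{cor}

\section{Conclusion and Future Directions}

At fixed confidence, the auditing complexity of rectangles is the sum of an estimation cost
$d/\alpha^2$ and a search cost $d\ln K$. Prior knowledge of the error affects only the search, and the
required accuracy affects only the estimation.

Three questions remain. The first is the exact dependence on $\delta$. In active learning, $d$ and
$\ln(1/\delta)$ enter the leading term additively \citep{Hanneke25}, and the same may be true here. The second
is whether a proper learner can achieve $O(Q)$, since our way of separating the two costs relies on
relabeling cells. The third is whether a similar decomposition holds for other classes whose negative
regions are closed under intersection.

\appendix

\section{Deferred proofs}\label{app}

\subsection{Standard tools}

\begin{fact}[Scans]\label{fact:scan}
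Suppose a scan at rate $\lambda$ sweeps $\Gamma$. For any region $B$ fixed in advance, the expected numbers of
negative and positive answers from $B$ are $\lambda\E\mu(B\cap\Gamma)$ and $\lambda\E\pi(B\cap\Gamma)$. For all
$a,b>0$, the final counts satisfy
\[
\E\Big[a^{N^-}b^{N^+}\exp\big(-\lambda(a-1)\mu(\Gamma)-\lambda(b-1)\pi(\Gamma)\big)\Big]\le1 .
\]
\end{fact}

To see this, index the scan by the $P$-mass swept, which varies continuously because of the tags. The
negative and the positive examples form independent Poisson processes. The claims are optional stopping
for their compensated and exponential martingales.

\begin{fact}[Counting]\label{fact:count}
Unions of slabs in $s$ given directions have VC dimension at most $s$. For any $\xi\in(0,1]$, they cut out at
most $\sum_{l\le s}\binom ml\le\xi^{-s}(1+\xi)^m$ subsets of $m$ points.
\end{fact}

Indeed, among $s+1$ points, choose a maximal one in each direction. An unchosen point cannot be cut out
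alone. The count follows from Sauer's lemma.

In the next two facts, $\cF$ is a class of events, and $\hat\P$ is the empirical measure of $n$ independent
draws.

\begin{fact}[Uniform deviations]\label{fact:unif}
If $\cF$ has VC dimension at most $d'$, where $d'\ge1$, and its members all lie in an event of probability
$p$, then $\E\sup_{F\in\cF}|\hat\P(F)-\P(F)|\le C\sqrt{d'p/n}$.
\end{fact}

This follows from symmetrization, the bound $C\sqrt{d'm}$ on the expected supremum of a Rademacher sum over $m$
points \citep[see][Section~3]{BBL05}, and Jensen's inequality. Here $m$ is the number of draws in the
enclosing event.

\begin{fact}[Relative deviations; {\citealp[Theorem~4.2]{Vapnik98}}]\label{fact:rel}
Let $\mathcal N$ be the expected number of subsets that $\cF$ cuts out of $2n$ independent draws. The
probability that some $F\in\cF$ has $\P(F)-\hat\P(F)>\epsilon\sqrt{\P(F)}$ is at most
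$4\mathcal Ne^{-n\epsilon^2/4}$.
\end{fact}

\begin{fact}[Estimating a probability]\label{fact:est}
Consider an event of probability $p$, and a floor $\gamma_0\in(0,1]$. Let $k=\lceil C\ln(1/\delta)\rceil$. Draw
until the event has occurred $k$ times or $\lceil k/\gamma_0\rceil$ draws have been made, and let $N$ be the number
of draws. With probability at least $1-\delta$, the estimate $\min\{1,2k/N\}$ lies between $\max\{p,\gamma_0\}$ and
$4\max\{p,\gamma_0\}$.
\end{fact}

The estimate is always at least $\gamma_0$. It is below $p$ only if $\lfloor2k/p\rfloor$ draws contain fewer than $k$
occurrences. It exceeds the upper bound only if $\lfloor k/(2p)\rfloor$ draws contain $k$ occurrences. By Chernoff's
bound, both events have probability $e^{-ck}$ or less.

\subsection{Proofs for Section~\ref{sec:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $k=\lceil\log_2(2/\delta)\rceil$ and $\lambda=k/(8\gamma)$. Draw one sample at rate $\lambda$, and scan all of it
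in each direction $i$ until the $k$-th negative point $(x_i,u_i)$. This costs at most $dk$. Let
$W=\bigcup_i\{x:x[i]>x_i[i]\}$, or $W=\cX$ if the sample has fewer than $k$ negative points.

If $\mu(H^*)\le\gamma$, the number of negative sample points in $H^*$ is Poisson with mean at most $k/8$. It is less
than $k$ except with probability $(e/8)^k\le\delta/2$. In that case no $x_i$ lies in $H_i^*$, and so
$H^*\subseteq W$.

Let $\Gamma_i$ be the region swept in direction $i$, so that $W\subseteq\bigcup_i\Gamma_i$. Fact~\ref{fact:scan} with
$a=1/2$ and $b=1$ gives $\E e^{\lambda\mu(\Gamma_i)/2}\le2^k$. By convexity, $\E e^{\lambda\mu(W)/(2d)}\le2^k$. Hence
$\mu(W)\le4dk/\lambda=32d\gamma$, except with probability $(2/e^2)^k\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Each of the $2n$ draws gives a negative answer with probability $\mu(f)$, which proves the claim on the cost. The
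other claims depend only on $H\cap\{f>0\}$, so we may assume $H=\bigcup_{i\in I}H_i$ with $|I|=s$. Note that
$1/n\le w$.

\emph{The expert for $H$.} Let $G$ be the expert given by $I$ and $Z'=Z\cap H$. Then $G\supseteq H$. A point of
$G\setminus H$ lies outside $H$, and is above all of $Z\setminus H$ in some direction $i\in I$. By exchangeability, for
each $i$, one further $f$-draw is such a point and gives a negative answer with probability at most $1/(n+1)$. Thus
\begin{equation}\label{eq:round}
\E\,\mu(f\one_{G\setminus H})\le sw .
\end{equation}

\emph{The weights.} Let $\Phi$ be the initial sum of the $a$-weights. By Fact~\ref{fact:count},
$\Phi\le\sum_{I'\subseteq[d]}\xi^{|I'|}(1+\xi)^{|Z|}\le e^{\xi(d+|Z|)}$. The definition of $r_t$ gives
$\Lambda(1-r)a(z_t)=rb(z_t)/2$, so both updates preserve the sum $2\Phi$ of all weights. The expert with no
directions is empty, and its $a$-weight remains $1$. Therefore no weight ever exceeds $2\Phi-1\le\Phi^2$. It follows
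that $\ln a_G$ and $\ln b_G$ each grow by at most
\[
\Psi=2\xi(d+|Z|)+2s\ln(1/\xi).
\]
Since $\E|Z|=n\mu(f)$ and $\ln\Lambda>2/3$, we have $\E\Psi/n\le3\Delta\ln\Lambda$.

\emph{The first inequality.} This is trivial for $s=0$, so let $s\ge1$. Let $g_t^\pm$ equal $1-r_t(z_t)$ if $z_t$ is
queried, lies in $G$ and has label $\pm1$, and let it be $0$ otherwise. For $g\in[0,1]$ we have
$\ln(1+\Lambda g)\ge g\ln(1+\Lambda)$ and $\ln(1-\theta g)\ge-2\theta g$. As $\ln(1+\Lambda)\ge1$, the bound on the
growth of $a_G$ gives
\[
\sum_tX_t\le\Psi/\ln\Lambda,\qquad\text{where }X_t=g_t^+-2\theta g_t^- .
\]
Let $m_t$ be the conditional expectation of $g_t^+/2-4\theta g_t^-$, given $Z$ and the earlier rounds. Since
$e^{-X_t}\le1-g_t^+/2+4\theta g_t^-$, the conditional expectation of $e^{m_t-X_t}$ is at most
$e^{m_t}(1-m_t)\le1$. Hence $\E\exp\sum_t(m_t-X_t)\le1$, and so $\E(\sum_t(m_t-X_t))_+\le1$. Finally,
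$\sum_tm_t=\frac n2\ell_G(f-v)$, because $8\theta=1/500$. Therefore
\[
\E\,\ell_G(f-v)_+\le\frac2n\Big(1+\frac{\E\Psi}{\ln\Lambda}\Big)\le2w+6\Delta\le8\Delta .
\]
The claim follows from $\ell_H(f-v)\le\ell_G(f-v)+\mu(f\one_{G\setminus H})$ and \eqref{eq:round}.

\emph{The second inequality.} Let $h_t^\pm$ equal $r_t(z_t)$ if $z_t$ is queried, lies outside $G$ and has label
$\pm1$, and let it be $0$ otherwise. On $[0,1]$ we have $\ln(1+y)\ge y/2$ and $\ln(1-y/2)\ge-y$. The bound on the growth
of $b_G$ thus gives $\sum_t(\frac\theta{4\Lambda}h_t^--h_t^+)\le\Psi$. Taking expectations and using
$G^c\subseteq H^c$,
\[
\E\,\mu(v\one_{G^c})\le\frac{4\Lambda}\theta\big(\pi(f\one_{H^c})+3\Delta\ln\Lambda\big).
\]
By \eqref{eq:round}, $\E\mu(v\one_G)\le\mu(f\one_H)+sw$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

In this section $S=S(H^*)$ and $\ell=\ell_{H^*}$.

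\subsubsection{Proof of Lemma~\ref{lem:coarse}}

We first analyze a single round.

\begin{lemma}\label{lem:shrink}
Let $\eta\ge\emin$ and $V=\Shrink(R,\Lambda,k)$. Then $V\subseteq R$, the expected cost is at most
$Ckd(\ln\Lambda+\ln^2(1/\alpha))$, and for a universal constant $C_1\ge1$,
\[
\E\,\ell(\one_{R\setminus V})\le\frac{18}k\mu(H^*)+27\xi(\mu(R)+\eta),\qquad
\E\,\mu(V)\le C_1\Lambda^2(\eta+\xi\mu(R)).
\]
\end{lemma}

\begin{proof}
The waiting time $N'$ for two successes of probability $p>0$ has $\E N'=2/p$ and $\E[1/(N'-1)]=p$. Hence
$\mu(R)\E N\le2$ and $\E[1/N]\le\mu(R)+\eta$.

By Lemma~\ref{lem:peel}, we may apply Lemma~\ref{lem:filter} on level $j$ with $s=s_j(H^*)$. Denote the resulting value of
$\Delta$ by $\Delta_j$. Since $\sum_jdw_j\le2/N$,
\[
\E\sum_j\Delta_j\le\E\big[S/k+\xi(2/N+\mu(R))\big]\le2\mu(H^*)/k+3\xi(\mu(R)+\eta).
\]
Also $\E\mu(R_0)\le\E\,dw_0\le\xi(\mu(R)+\eta)$. Given $v$, a point $z$ belongs to $V$ with probability $v(z)$. Summing
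the bounds of Lemma~\ref{lem:filter} over the levels, and using $\mu(H^*)+\pi(\cX\setminus H^*)=\eta$, gives both
inequalities.

For the cost, $\E[\mu(R_j)/w_j]$ is at most $d$ for $j<J$, and at most $d\mu(R)\E N\le2d$ for $j=J$. The expected cost is
therefore at most $CkdJ\ln(1/\xi)/\ln\Lambda$. Substituting $J$ and $\xi$ gives the stated bound.
\end{proof}

Let $V^{(1)}$ be a window for $\gamma=\emax$. With probability at least $1-\delta$, we have $H^*\subseteq V^{(1)}$ and
$\mu(V^{(1)})\le\min\{1,32d\emax\}\le32K\emin$. Condition on such a window.

Let $\Lambda_t=(2C_1)^{2^{T-t}}$, where $T$ is the least positive integer for which $\Lambda_1^6\ge32K$. Then $\ln\Lambda_1$
and $2^T$ are both $O(\ln K)$. A \emph{run} computes
\[
V^{(t+1)}=\Shrink(V^{(t)},\Lambda_t,15000\,t^2),\qquad t=1,\dots,T,
\]
and outputs the slice $V$ of $V^{(T+1)}$ at a uniformly random tag. Taking a random slice preserves expected masses.

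We claim that $\E\mu(V^{(t)})\le\Lambda_t^6\eta$ for $t\le T+1$. This holds for $t=1$. If it holds for some $t\le T$, then
Lemma~\ref{lem:shrink} gives
$\E\mu(V^{(t+1)})\le2C_1\Lambda_t^2\eta\le\Lambda_t^3\eta=\Lambda_{t+1}^6\eta$. In particular $\E\mu(V)\le C\eta$.

Now sum the first inequality of Lemma~\ref{lem:shrink} over $t$. The left side telescopes, because $\ell$ is linear. On the
right, $\sum_t18/(15000t^2)\le1/500$, and the remaining terms total at most
$54\alpha\eta\sum_t1/\Lambda_t\le C\alpha\eta$. By the definition of $\ell$,
\[
\E\,\pi(H^*\setminus V)\le\mu(H^*)/250+C\alpha\eta .
\]
The expected cost of the run is at most
\[
Cd\sum_{t=1}^Tt^2\big(2^{-t}\ln K+\ln^2(1/\alpha)\big)\le Cd\big(\ln K+T^6+\ln^4(1/\alpha)\big)\le CQ .
\]

Call a run \emph{good} if $\mu(V)$, $\pi(H^*\setminus V)$ and the cost are each at most $30$ times the bound on their
expectation. By Markov's inequality this has probability at least $0.9$. Abort a run, with output $\emptyset$, once it
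exceeds this cost. Make $m=\lceil C\ln(1/\delta)\rceil$ independent runs, and let $U$ consist of the points that belong to at
least half of the outputs. By Hoeffding's inequality, at least $3m/4$ runs are good with probability at least $1-\delta$. In
that case
\[
\one_U\le\frac4m\sum_{\text{good runs}}\one_V,\qquad\one_{U^c}\le\frac4m\sum_{\text{good runs}}\one_{V^c}.
\]
Integrating these inequalities proves the lemma, since $120/250\le1/2$.\qed

\subsubsection{Proof of Lemma~\ref{lem:refine}}

The function $v$ takes values in $[0,1]$ and vanishes outside $U\cup R$. This gives the first claim. For the second, note that
$2^J\le4\min\{d,K\}$ and $\mu(R)\le\min\{1,32d\gamma\}\le16\cdot2^J\gamma$.

\emph{Step 1: mass and cost.} All scanning rates are at most $18d/(\alpha\gamma)$. Since $\pi(R)\le\gamma$,
Fact~\ref{fact:scan} shows that the peeling sees at most $18d/\alpha$ positive labels in expectation. Every scan at level $j$
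has $N^-\le\kappa_j+2N^+$. The expected cost of the peeling is thus at most
\[
d\sum_{j<J}\kappa_j+36d/\alpha\le C(dJ+d/\alpha).
\]
The same inequality and Fact~\ref{fact:scan} give $\E\mu(R_j)\le dw_j+2\E\pi(R_j)$ for $j<J$. Hence
$\E\mu(R_j)\le16\cdot2^j\gamma$ for all $j\le J$.

Apply Lemma~\ref{lem:filter} with $H=\emptyset$ and $s=0$ to the two calls at level $j$. This gives
\[
\E\mu(f_j)\le C2^{j/2}\gamma,\qquad\E\mu(v_j)\le C\big(\E\pi(R_j)+2^{-j}\gamma\big).
\]
Therefore $\E\mu(V_{1/2})\le2\E\mu(v)\le C\gamma$, and the final labeled sample has expected cost at most $Cd/\alpha^2$. The two
calls at level $j$ have expected costs at most $Cd(1+\ln(1/\alpha)/j)$ and $Cd2^{-j/2}(j+\ln(1/\alpha))$, apart from the
rounding of $n$, which adds at most $4$ over all calls. These costs sum to at most $Cd(J+\ln(1/\alpha)\ln(2J))$, which is
$O(dJ+d\ln^2(1/\alpha))$. The total expected cost is therefore at most $CQ$.

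\emph{Step 2: the loss from filtering.} Since $H^*\subseteq U\cup R$, on $H^*$ we have
\[
1-v=\sum_{j=1}^J\big[(\one_{R_j}-f_j)+(f_j-v_j)\big].
\]
Let $\rho=\sum_{j\ge1}\xi_j(dw_j+\mu(R_j))$, so that $\E\rho\le C\alpha\gamma$. By Lemmas~\ref{lem:peel} and~\ref{lem:filter},
the conditional expectation of $\ell(1-v)_+$ given the peeling is at most $18S/k+18\rho$. Apply Markov's inequality to this
conditional expectation and to $\rho$, each with a factor of $20$. As $360/k\le1/64$, with probability at least $1-2/20$,
\begin{equation}\label{eq:loss}
\ell(1-v)\le S/64+C\alpha\gamma .
\end{equation}

\emph{Step 3: the gain from relabeling.} Call $\Gamma_{j,i}$ \emph{bad} if it is closed and $\nu(\Gamma_{j,i})<w_j/2$. Use
Fact~\ref{fact:scan} with $a=3/2$ and $b=4/9$. For a bad cell, the variable inside the expectation is at least
$(3/2)^{\kappa_j}e^{-\kappa_j/4}\ge e^{\kappa_j/7}$. So, conditionally on all earlier scans, the cell is bad with probability at
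most $e^{-\kappa_j/7}$.

Let $F_0$ be $w_0$ times the number of bad cells at level $0$. Then $\E F_0\le dw_0e^{-1/\alpha}\le\alpha\gamma$. Let $F_1$ be the
sum of $w_j$ over the bad cells $\Gamma_{j,i}$ such that $j\ge1$ and $i$ is active at level $j$. Whether $i$ is active at level $j$
is determined before $\Gamma_{j,i}$ is scanned. With $t=w_j/(\alpha\gamma)$, the cell is bad with conditional probability at most
$e^{-t}/8$, and hence
\[
\E\big[e^{t\one[\Gamma_{j,i}\text{ is bad}]}\mid\text{earlier scans}\big]\le1+(1-e^{-t})/8\le e^{t/8}.
\]
Iterating over the cells with an active direction gives $\E\exp\big((F_1-S/8)/(\alpha\gamma)\big)\le1$. Thus, with probability at
least $1-2/20$, both $F_0\le20\alpha\gamma$ and $F_1\le S/8+3\alpha\gamma$.

Consider a direction $i$ that is active at some level, and let $l$ be the last such level. The points $z_{j,i}$ decrease in
$\succ_i$ as $j$ grows, so $i$ is active exactly at levels $1,\dots,l$. It contributes at most $4w_{l-1}$ to $S$. The cell
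$\Gamma_{l-1,i}$ is closed and contained in $H^*$, and if it is bad then it is counted in $F_0+F_1$. Let $A$ be the union of these
cells, one per direction, omitting the bad ones. Cells are disjoint, so
\begin{equation}\label{eq:gain}
A\subseteq H^*,\qquad\nu(A)\ge\tfrac12\big(S/4-F_0-F_1\big)\ge S/16-12\alpha\gamma .
\end{equation}

\emph{Step 4: $\cG$ contains a good classifier.} Assume \eqref{eq:loss} and \eqref{eq:gain}. Let $B_\tau=H^*\setminus V_\tau$, and set
\[
p=\int_0^1\pi(B_\tau)\,d\tau=\pi((1-v)\one_{H^*}),\qquad q=\int_0^1\mu(B_\tau)\,d\tau=\mu((1-v)\one_{H^*}).
\]
Over $\tau\in[1/2,1]$, the average of $\pi(B_\tau)$ is at most $2p$. The average of $\mu(B_\tau)$ is at least $q$, because $B_\tau$
increases with $\tau$. So some $\tau\in[1/2,1]$ satisfies
\[
\pi(B_\tau)-\tfrac12\mu(B_\tau)\le2p-q/2\le2\ell(1-v)\le S/32+C\alpha\gamma .
\]
Choose $u$ with $\nu(A^u)\ge\nu(A)$. The sets $G_1=H^*\cap V_\tau$ and $G_2=G_1\setminus A^u$ belong to $\cG$, and
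\[
\err(G_1)-\eta=\pi(B_\tau)-\mu(B_\tau),\qquad\err(G_2)-\eta=-\nu(B_\tau\cup A^u)\le\pi(B_\tau)-\nu(A).
\]
The mean of these two excess errors is at most $S/32+C\alpha\gamma-\nu(A)/2$. By \eqref{eq:gain} the terms in $S$ cancel. Hence
one of $G_1,G_2$ has error at most $\eta+C\alpha\gamma$.

\emph{Step 5: finding it.} Since $R$ ignores the tag, the slices of the cells depend on $u$ only through its comparisons with the
tags of the points $z_{j,i}$. There are thus at most $2dJ+1\le Cd^2$ systems of slices. In each system the slices are disjoint, so
unions of at most $d$ of them have VC dimension at most $d$. The sets $V_\tau$ form a chain. Therefore $\cG$ cuts out at most
$Cd^2(m+1)(em/d)^{2d}$ subsets of $m\ge d$ points, and its VC dimension is $O(d)$.

By Fact~\ref{fact:unif}, Jensen's inequality and $\E\mu(V_{1/2})\le C\gamma$, both $\sup_\cG|\hat\mu-\mu|$ and $\sup_\cG|\hat P-P|$ have
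expectation at most $C\alpha\gamma$. Apply Markov's inequality with a factor of $20$ to these two quantities and to the cost. Together
with Steps 2 and 3, the failure probability is at most $7/20$. Since $\err(G)=\pi(\cX)+2\mu(G)-P(G)$, the lemma follows.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume $\alpha\le1/2$. It suffices to obtain error $(1+C\alpha)\eta$ at cost $CQ\ln(1/\delta)$ with probability $1-C\delta$.
One then rescales $\alpha$ and $\delta$, and halts the algorithm if it exceeds this cost. The algorithm is as follows.
\begin{enumerate}
\item Obtain $U$ from Lemma~\ref{lem:coarse}.
\item Estimate $\mu(U)$ by Fact~\ref{fact:est} with floor $\emin$. Let $\gamma_1$ be the smaller of $1$ and twice the estimate.
\item Obtain a window $W$ for $\gamma_1$, and let $R=W\setminus U$.
\item Let $\gamma$ be the estimate of $\pi(R)$ given by Fact~\ref{fact:est} with floor $\gamma_1$.
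\item Run $\Refine(U,R,\gamma)$ independently $m=\lceil\log_2(1/\delta)\rceil$ times. Abort any run that exceeds the cost in
Lemma~\ref{lem:refine}. The \emph{candidates} are $U$ and the outputs of the completed runs.
\item Draw $\lceil\ln(2(m+1)/\delta)/(\alpha^2\gamma)\rceil$ examples and query those in $U\cup R$. Return the candidate with the
fewest mistakes on the queried examples.
\end{enumerate}
With probability $1-C\delta$, the guarantees of the first four steps all hold. Then
\[
\emin\le\gamma_1\le\gamma\le\min\{1,C\eta\},\qquad\mu(U)\le\gamma,\qquad\pi(R)\le\gamma,\qquad\mu(R)\le32d\gamma_1 .
\]
If $\mu(H^*)>\gamma_1$, then $\mu(H^*)>2\mu(U)$, and Lemma~\ref{lem:coarse} gives
\[
\err(U)-\eta\le\mu(U)-\mu(H^*)+\pi(H^*\setminus U)\le C\alpha\eta .
\]
Otherwise $H^*\subseteq W\subseteq U\cup R$. Lemma~\ref{lem:refine} then applies, and with probability at least $1-\delta$ some run
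returns a set of error at most $\eta+C\alpha\eta$. In both cases there is a candidate with this error.

All candidates predict $-1$ outside $U\cup R$, so step 6 minimizes the empirical error on its whole sample. By Bernstein's inequality,
with probability at least $1-\delta$, the empirical error of every candidate $G$ is within
$\sqrt{2\alpha^2\gamma\,\err(G)}+\alpha^2\gamma\le\alpha(\err(G)+2\gamma)$ of $\err(G)$. The output therefore has error at most
$(1+C\alpha)\eta$.

Steps 1, 2, 3 and 5 cost $O(Q\ln(1/\delta))$ by construction. The costs of steps 4 and 6 are bounded by binomial variables with means
$O(d\ln(1/\delta))$ and $O(d\ln(1/\delta)/\alpha^2)$. By Chernoff's bound, they are $O(Q\ln(1/\delta))$ with probability at least
$1-\delta$.\qed

\subsubsection{Proof of Theorem~\ref{thm:proper}}

Again assume $\alpha\le1/2$. Obtain a window $W$ for $\emax$, and condition on $H^*\subseteq W$ and $\mu(W)\le32K\emin$. We consider
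only hypotheses $H\subseteq W$, each given by its $d$ slabs.

A \emph{run} makes a plain peeling of $W$ with $w_0=\emin/d$ and $J=\lceil\log_2K\rceil$. Let $\xi=\alpha^2/(800K)$. For each
$j=0,\dots,J$, the run draws $n_j=\lceil3\ln(1/\xi)/(\alpha^2w_j)\rceil$ examples and queries those in $R_j$. Let $\hat\mu_j(H)$ be the
resulting empirical estimate of $\mu(H\cap R_j)$, and define
\[
\tilde\mu(H)=\frac1{1-\alpha}\Big(\sum_{j=0}^J\hat\mu_j(H)+\alpha S(H)+2\alpha\emin\Big).
\]
Since $\E\mu(R_j)\le32dw_j$ for all $j\le J$, the expected cost of a run is $O(d\alpha^{-2}\ln K\ln(K/\alpha))$.

We first show that $\tilde\mu\ge\mu$ with good probability. Condition on the peeling, and set $s_0(H)=d$. For $s\ge1$, consider the events
$\{Y=-1\}\cap R_j\cap H'$, where $H'$ is a union of $s$ slabs in distinct directions. By Fact~\ref{fact:count}, they cut out at most
$\xi^{-2s}(1+\xi)^{d+m}$ subsets of $2n_j$ draws, where $m$ is the number of negative draws in $R_j$. The expectation of this bound is at
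most $\xi^{-2s}\exp(\xi d+2\xi n_j\mu(R_j))$. Apply Fact~\ref{fact:rel} with
\[
n_j\epsilon^2/4=3s\ln(1/\xi)+\xi d+2\xi n_j\mu(R_j).
\]
Over all $j$ and $s$, the failure probability is at most $(J+1)\sum_{s\ge1}4\xi^s\le1/50$. Outside this event, Lemma~\ref{lem:peel} and
the inequality $\epsilon\sqrt y\le\alpha y+\epsilon^2/(4\alpha)$ give, for all $H$ and $j$,
\[
(1-\alpha)\mu(H\cap R_j)\le\hat\mu_j(H)+\alpha s_j(H)w_j+\alpha\xi dw_j+2\xi\mu(R_j)/\alpha .
\]
(If $s_j(H)=0$, the left side is zero.) The last two terms sum over $j$ to at most $\alpha\emin$, and $s_0(H)w_0=\emin$. Hence
$\mu(H)\le\tilde\mu(H)$ for all $H\subseteq W$.

Next consider $H^*$. Given the peeling, $\sum_j\hat\mu_j(H^*)$ has mean $\mu(H^*)$. Its variance is at most
$\sum_j\mu(H^*\cap R_j)/n_j\le\alpha^2\eta(S+\emin)$, since only levels with $s_j(H^*)\ge1$ contribute. As $\E S\le2\eta$, the inequalities of
Chebyshev and Markov give $\tilde\mu(H^*)\le\mu(H^*)+C\alpha\eta$ with probability at least $1-1/50$.

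Abort a run, setting $\tilde\mu\equiv\infty$, if its cost exceeds $50$ times the bound on its expectation. With probability at least $0.9$, a
run is completed and has both properties. With probability at least $1-\delta$, so do more than half of $O(\ln(1/\delta))$ independent runs, and
then the pointwise median $\bar\mu$ of their functions $\tilde\mu$ has both properties as well. Use unlabeled data to obtain $\hat P$ with
$\sup_{\chr}|\hat P-P|\le\alpha\emin$, with probability at least $1-\delta$. Return a minimizer $\hat H\subseteq W$ of $2\bar\mu-\hat P$. Then
\[
\nu(\hat H)\le2\bar\mu(\hat H)-\hat P(\hat H)+\alpha\eta\le2\bar\mu(H^*)-\hat P(H^*)+\alpha\eta\le\nu(H^*)+C\alpha\eta .
\]
Rescaling $\alpha$ and $\delta$ completes the proof.\qed

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q$ be the auditing complexity of the algorithm, and write $\eta_0=\emin$. Each distribution below is supported on the origin and on
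\emph{atoms} $x_{i,j}=e_i/j$, for $i\in[d]$ and $j\in[L]$, where $e_i$ is the $i$-th unit vector. A slab can contain exactly
$x_{i,1},\dots,x_{i,j}$, for any $j$. The atoms have total mass at most $1/4$. The origin has the remaining mass, of which exactly $\eta_0$ is
positive. Thus every classifier has error at least $\eta_0$.

Within each family the marginal is fixed, so only the labels carry information. Suppose two distributions differ at a single atom. By the chain
rule, the KL divergence between the two laws of the algorithm's transcript equals the expected number of queries at that atom, under the first
law, times the divergence of a single label.

\emph{First family.} Let $L=1$ and $p=1/(2+16\alpha)$, and give each atom mass $\eta_0/(pd)$. The total is at most $18\eta_0\le1/4$. For
$\sigma\in\{-1,+1\}^d$, atom $i$ has label $\sigma_i$ with probability $1-p$. Then $\eta=2\eta_0$. Each atom on which the output disagrees with
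$\sigma$ adds $(1-2p)\eta_0/(pd)=16\alpha\eta_0/d$ to the error. A successful output thus has at most $d/8$ disagreements, and the expected number
of disagreements is at most $d/8+\delta d\le d/4$.

Compare the transcripts for $\sigma$ and for $\sigma$ with coordinate $i$ flipped. By the bound just obtained, their total variation distance,
averaged over $\sigma$ and $i$, is at least $1/2$. By Pinsker's inequality their average KL divergence is at least $1/2$. One label has divergence
$(1-2p)\ln\frac{1-p}p\le256\alpha^2p$. Each query at an atom is negative with probability at least $p$, so the expected number of such queries is at
most $q/p$. Summing over $i$ gives $d/2\le256\alpha^2q$, that is,
\begin{equation}\label{eq:lb1}
q\ge d/(512\alpha^2).
\end{equation}
In particular $q\ge1$, as $q$ is an integer.

\emph{Second family.} Let $M=\min\{d,1/\eta_0\}$, $B=161$ and $L=\lfloor\log_B(M/8)\rfloor$, and suppose $L\ge1$. Give $x_{i,j}$ mass
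$m_j=B^j\eta_0/d\le\eta_0/8$. The total is at most $2B^L\eta_0\le1/4$. The atoms have deterministic labels, chosen independently in advance:
$x_{i,j}$ is positive with probability $16/(LB^j)\le1/2$. Each atom has expected positive mass $16\eta_0/(dL)$. So with probability at least $0.9$,
the positive atoms have total mass at most $160\eta_0$. Covering axis $i$ down to its heaviest positive atom $x_{i,j}$ errs on mass at most
$\sum_{j'<j}m_{j'}\le m_j/160$ on that axis. Hence $\eta\in[\eta_0,2\eta_0]$ with probability at least $0.9$.

Halt the algorithm if it sees $q+1$ negative labels, and regard its output as empty if it is halted or never terminates. This changes nothing when
$\eta\in[\eta_0,2\eta_0]$. Suppose that $q+1\le dL/40$. Each newly queried atom is negative with probability at least $1/2$, so the expected number of
distinct atoms queried is at most $2(q+1)\le dL/20$. With probability at least $0.9$, at least half of the atoms are never queried.

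Condition on such a transcript. The labels of the unqueried atoms are still independent, with their original probabilities. The error of the output
on these atoms has a mean $\mathcal E\ge8\eta_0$, and variance at most $\mathcal E\eta_0/8$. By Chebyshev's inequality it exceeds $4\eta_0$ with probability at
least $15/16$. Altogether, with probability more than $0.7$, we have $\eta\in[\eta_0,2\eta_0]$ and the output has error greater than $2\eta$. This
contradicts $\delta\le1/8$. Hence $q+1>dL/40$, and $q\ge dL/80$. If $L<1$, then $M$ is bounded by a constant and \eqref{eq:lb1} applies. In all cases,
\begin{equation}\label{eq:lb2}
q\ge c\,d\ln M .
\end{equation}

\emph{Third family.} Suppose $K\ge8Bd$, and let $L=\lfloor\log_B(K/(8d))\rfloor\ge1$. Give $x_{i,j}$ mass
$m_j=B^j\eta_0\le\min\{\emax,1/d\}/8$. The total is at most $2dm_L\le1/4$. Under $D_0$ all atoms are negative. Then $\eta=\eta_0$, and a successful
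output labels every atom negative. The distribution $D_{i,j}$ differs from $D_0$ only in that $x_{i,j}$ is positive with probability $1-1/B$. Its best
error satisfies
\[
\eta_0\le\eta\le\eta_0+m_j/160+m_j/161\le m_j/50\le\emax .
\]
Labeling $x_{i,j}$ negative incurs error at least $m_j/2>2\eta$, so a successful output labels it positive.

The event that $x_{i,j}$ is labeled negative thus has probability at least $1-\delta$ under $D_0$, and at most $\delta$ under $D_{i,j}$. Let $N_{i,j}$ be the
number of queries at $x_{i,j}$. By the chain rule and the data processing inequality,
\[
\E_{D_0}[N_{i,j}]\,\ln B\ \ge\ (1-2\delta)\ln\frac{1-\delta}\delta\ \ge\ \frac12\ln\frac1\delta .
\]
Under $D_0$ all these queries are negative. Summing over the $dL$ atoms gives
\begin{equation}\label{eq:lb3}
q\ge c\,d\ln(K/d)\ln(1/\delta),
\end{equation}
which is the second claim of the theorem.

For the first claim, note that $K\le1/\eta_0$ implies $K\le M\max\{1,K/d\}$. Combine \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3}, using
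\eqref{eq:lb1} in place of \eqref{eq:lb3} when $K<8Bd$.
\end{proof}

\end{document}
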